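# PROBE: The Optimal Trade-off Between Rate and Error Neighborhood in Non-Convex Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, every deployed model changes the data on which the next one is trained. For smooth non-convex losses and an $\epsilon$-sensitive population, SPRINT-SVRG (Xie et al., 2026) approaches a stationary performatively stable solution at rate $O(1/T)$ in $T$ deployments, up to an error neighborhood $O(\epsilon^2+\epsilon^4)$. We determine how far this guarantee can be improved. For every integer $q\ge1$, the rate $O(T^{-q})$ is attainable with a neighborhood $O(q\epsilon^2)$. Conversely, any algorithm with that rate has a neighborhood $\Omega(q\epsilon^2)$, so linear convergence to an $O(\epsilon^2)$ neighborhood is impossible. More precisely, once $T$ exceeds a polylogarithm of $1/\epsilon$, the minimax error is $\Theta(\epsilon^2(1+\log(1/\epsilon)/\log T))$. For each fixed $T$ it is $\Theta(\epsilon^{2T/(T+1)})$. The lower bounds hold for randomized learners that know the loss, observe the whole population and have unlimited computation, on instances with zero gradient variance.

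## 1 Introduction

A predictor that is used on people changes their behavior. Performative prediction (PP), introduced by Perdomo et al. (2020), describes this by a map from the deployed parameter $\theta\in\mathbb R^d$ to a data distribution $\mathcal D(\theta)$. For a loss $\ell$, write

$$\mathcal J(\theta;\theta')=\mathbb E_{z\sim\mathcal D(\theta')}\,\ell(z;\theta),\qquad \mathcal V(\theta)=\mathcal J(\theta;\theta),\qquad F(\theta)=\nabla\mathcal J(\theta;\theta),$$

where the gradient acts on the first argument of $\mathcal J$. With non-convex losses, the usual goal is a model that is nearly stationary for the data it induces.

**Definition 1.1** (Li and Wai, 2024). A point $\theta$ is a *$\delta$-stationary performatively stable* ($\delta$-SPS) solution if $\|F(\theta)\|^2\le\delta$.

Known bounds on $\|F\|^2$ have two parts: a term that decays with the number $T$ of deployed models, and an error neighborhood that depends on the sensitivity $\epsilon$ of $\mathcal D$. Li and Wai (2024) proved the rate $T^{-1/2}$ for greedy stochastic gradient descent, with a neighborhood that grows with the gradient variance. Xie et al. (2026) improved both parts by variance reduction in a finite population, obtaining the rate $T^{-1}$ and a neighborhood $O(\epsilon^2+\epsilon^4)$. It is natural to ask where such improvements end.

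> **(Q)** How fast can any algorithm converge to an $O(\epsilon^2)$ neighborhood, and must a faster rate eventually enlarge the neighborhood?

We show that the exponent of the rate and the constant of the neighborhood are proportional. Let $\rho$ be $\epsilon$ times the Lipschitz constant of the loss in the data. Let $\kappa$ be the condition number of Sec. 3, which is of order $1/\epsilon$ when the other constants are fixed. For $T\ge C(1+\log\kappa)^5$, the best worst-case error after $T$ deployments is

$$\Theta\Big(\rho^2\Big(1+\frac{\log\kappa}{\log T}\Big)\Big).\tag{1}$$

The usual lower bounds for non-convex optimization do not give this, for two reasons. First, a deployment of $x$ reveals the entire function $\mathcal J(\cdot\,;x)$, so a non-performative instance is solved with one deployment. Second, that function approximates $\mathcal V(y)$ within $\rho\|y-x\|$ at every $y$. Any descent much steeper than $\rho$ is therefore visible from afar, yet we must keep $\|F\|$ much larger than $\rho$. We do so by hiding $m$ gentle slopes at $m$ different length scales. Their squared gradients add up, while their costs in sensitivity do not.

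Our contributions are as follows.

- **Lower bound.** Reaching error below $c_0m\rho^2$ takes $\Omega(\kappa^{1/(12m)})$ deployments, for an absolute constant $c_0>0$ (Theorem 5.4). The hard instances have no sampling noise and have exact SPS solutions.
- **Matching algorithm.** For each fixed $m$, a deterministic method, PROBE, reaches error $49m\rho^2$ with $O(\kappa^{1/m})$ deployments (Theorem 4.2). The two results give (1) and answer (Q) (Corollary 5.5).
- **Few deployments.** For every $T\ge1$ we determine the minimax error up to a factor $O(T^3)$ (Theorem 5.6).

Sec. 2 discusses related work and Sec. 3 fixes the model. Sec. 4 gives the algorithm, Sec. 5 gives the lower bound, and Sec. 6 concludes. Deferred proofs are in the appendices.

## 2 Related work

**1) Finding SPS solutions.** The closest works are Li and Wai (2024) and Xie et al. (2026). We use the assumptions and the finite-population model of the latter. Li and Wai also obtain an $O(\epsilon^2)$ neighborhood, at rate $T^{-1/2}$, by deploying lazily. Both papers prove upper bounds for specific methods. We know of no earlier lower bound on deployments at the tolerances $\delta\gg\rho^2$ studied here.

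**2) Deployment complexity in PP.** Perdomo et al. (2020) show that repeated risk minimization converges linearly for strongly convex losses and small sensitivity. In that setting, Mendler-Dünner et al. (2020) trade deployments against samples. Beyond the contraction threshold, Anagnostides et al. (2026) prove PPAD-hardness and query bounds exponential in $d$ on bounded domains. Farina and Perdomo (2026) nearly determine the number of deployments needed for stable mixtures with convex losses and arbitrary distribution maps. Our regime is one in which dimension-free algorithms exist, and the question is their exponent.

**3) Lower bounds for stationary points.** We use chains whose randomly hidden coordinates are discovered one at a time, together with a confining quadratic term (Woodworth and Srebro, 2016; Carmon et al., 2020). For the length-$N$ chain of Carmon et al., the Lipschitz bound exceeds the guaranteed gradient norm by a factor of order $\sqrt N$. We need this ratio to be constant while the smoothness stays polynomial in $N$. Kornowski and Shamir (2021) and Kornowski (2026) build hard Lipschitz functions for non-smooth notions of stationarity.

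**4) Algorithmic ingredients.** The upper estimate of $\mathcal V$ in PROBE is the performative confidence bound of Jagadeesan et al. (2022). Our distance penalties follow Ekeland (1974). Shrinking a region while slowly raising the tolerated slope is the idea behind trapping methods in low dimension (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023).

## 3 Preliminaries

There are $n\ge1$ individuals. When $\theta$ is deployed, individual $i$ produces $z_i(\theta)$ in a subset $\mathcal Z$ of a Euclidean space, and $\mathcal D(\theta)=\frac1n\sum_i\delta_{z_i(\theta)}$. Norms are Euclidean and $B(x,r)$ is a closed ball. The letters $c_0,C$ denote positive absolute constants that may change between statements.

**Assumption 3.1** (Xie et al., 2026). For positive constants $L,L_0,L_1,\epsilon,\Delta$ and all $z,z',\theta,\theta'$,

$$\|\nabla\ell(z;\theta)-\nabla\ell(z;\theta')\|\le L\|\theta-\theta'\|,\qquad \|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|\le L_0\|z-z'\|,$$

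$$|\ell(z;\theta)-\ell(z';\theta)|\le L_1\|z-z'\|,\qquad W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|.$$

The loss is bounded below. After translations, $\ell\ge0$, the initial point is $0$, and $\mathcal V(0)\le\Delta$.

We set

$$\rho=L_1\epsilon,\qquad \kappa=\Delta\min\{L,L_0\epsilon\}/\rho^2,$$

and assume $\kappa\ge1$ throughout. For small $\epsilon$, we have $\kappa=\Delta L_0/(L_1^2\epsilon)$.

**Definition 3.2** (Minimax error). A *$T$-deployment algorithm* knows $\ell$ and the constants. It deploys at most $T$ parameters, adaptively and possibly at random, and sees all $n$ responses to each. It then outputs any $\hat\theta$. Over instances satisfying Assumption 3.1, let

$$\mathcal E(T)=\sup_{d,\mathcal Z,\ell}\ \inf_{\text{algorithms}}\ \sup_{z_1(\cdot),\dots,z_n(\cdot)}\mathbb E\|F(\hat\theta)\|^2 .$$

SPRINT-SVRG with $T$ inner iterations is such an algorithm. We quote its guarantee for comparison only.

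**Proposition 3.3** (Xie et al., 2026, Theorem 5.4). With a suitable constant step size $\gamma$, SPRINT-SVRG satisfies

$$\mathbb E\|F(\hat\theta)\|^2\le \frac{8\Delta}{\gamma T}+8\rho^2\,(2+2L^2+L_0^2\epsilon^2).$$

| Result | Rate in deployments | Error neighborhood |
|---|---|---|
| Li and Wai (2024), greedy | $T^{-1/2}$ | variance-dependent |
| Xie et al. (2026) | $T^{-1}$ | $O(\epsilon^2+\epsilon^4)$ |
| This work, PROBE | $T^{-q}$, any integer $q\ge1$ | at most $49q\rho^2$ |
| This work, every algorithm | $T^{-q}$ | at least $c_0q\rho^2$ |

**Normal form.** For $s>0$, measure $\theta$ in units of $s$, the data in units of $\epsilon s$, and the loss in units of $\rho s$. This divides $F$ by $\rho$ and changes the constants to

$$(L,L_0,L_1,\epsilon,\Delta)\ \mapsto\ \big(Ls/\rho,\ L_0\epsilon s/\rho,\ 1,\ 1,\ \Delta/(\rho s)\big).\tag{2}$$

A suitable $s$ gives the *normal form* $\epsilon=L_1=\min\{L,L_0\}=1$ and $\Delta=\kappa$. Whenever $\epsilon=L_1=1$, an optimal coupling of $\mathcal D(x)$ and $\mathcal D(x')$ gives

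$$|\mathcal J(y;x)-\mathcal J(y;x')|\le\|x-x'\|,\qquad \|\nabla\mathcal J(y;x)-\nabla\mathcal J(y;x')\|\le L_0\|x-x'\|.\tag{3}$$

We will also use the elementary bound

$$\mathcal E(T)\ge\rho^2.\tag{4}$$

To see it in normal form, take $d=1$, let $\ell(z;\theta)$ be the unit Huber function of $\theta-z$, and let $z_i(\theta)=\theta-1$. Then $F\equiv1$.

## 4 The proposed PROBE algorithm

Call a point $c$ *$(a,R)$-flat* if $\mathcal V\ge\mathcal V(c)-aR$ on $B(c,R)$. In normal form, the origin is flat at radius $\kappa$, and a flat point at radius $1$ yields an approximate SPS solution. PROBE (**p**erformative **r**etraining **o**ver **b**alls with **e**xploration) passes from the first radius to the second in $m$ epochs.

Each epoch descends on $\mathcal V+Q$, where the penalty $Q$ keeps the iterates inside the current ball. By (3), a single deployment gives an upper estimate of $\mathcal V$ whose error has slope at most $2$. Paying this in every epoch would give a squared error of order $m^2$. PROBE therefore also deploys along the line in the direction of $\nabla Q$. The remaining uncertainty is orthogonal to $\nabla Q$, so a slope $a$ grows only to about $\sqrt{a^2+4}$.

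**Algorithm 1: PROBE** (in normal form, with input $m$)

1. Set $k=\lceil4\sqrt m\rceil$, $K=\max\{k^4,\kappa^{1/m}\}$, $a_j=2\sqrt{j+1}+4j/k$, and $x=0$.
2. For $j=0,\dots,m-1$:
   - (a) Set $c=x$, $R=K^{m-j}$, $r=R/K$, $s=R/(2k^2)$, $b=a_j+1/k$, and $Q(y)=b\big(\sqrt{\|y-c\|^2+s^2}-s\big)$.
   - (b) Choose a unit vector $e$ whose span contains $x-c$. Deploy $x_i=x+(ir/k)e$ for $i=-k,\dots,k$.
   - (c) Let $U(y)=\min_i\{\mathcal J(y;x_i)+\|y-x_i\|\}$, and let $x^+$ minimize $U+Q$ on $B(x,r)$.
   - (d) If $U(x^+)+Q(x^+)\le\mathcal V(x)+Q(x)-r/k$, set $x=x^+$ and return to (b). Otherwise end the epoch.
3. If $L=1$, output $x$. Otherwise deploy $x$ and output a minimizer of $\mathcal J(y;x)+(a_m+2)\|y-x\|$ on $B(x,1)$.

**Lemma 4.1.** If epoch $j$ starts at an $(a_j,R)$-flat point, it ends at an $(a_{j+1},r)$-flat point after at most $3k^3K$ deployments.

**Theorem 4.2** (Upper bound). Under Assumption 3.1, for every integer $m\ge1$, PROBE outputs a $49m\rho^2$-SPS solution after at most

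$$1+375\,m^{5/2}\max\{625m^2,\ \kappa^{1/m}\}$$

deployments.

Both proofs are in App. A. Like repeated risk minimization, PROBE solves its offline subproblems globally. The theorem bounds deployments and makes no claim about gradient evaluations.

## 5 Lower bound analysis

**Assumptions.** Our instances satisfy all of Assumption 3.1. Every individual gives the same response, so $n$ is arbitrary and the gradient variance is zero.

**Overview of the proof.** We proceed in three steps. (i) We construct a chain whose gradient norm stays between two absolute constants until its last coordinate is found. (ii) We place $m$ copies at separated scales, inside a known loss whose constants do not grow with $m$. (iii) We show that one deployment advances each copy by at most one coordinate.

**Step 1: Construct a chain with bounded gradient.**

**Lemma 5.1.** For every power of two $N$, there are $A\in(12,CN^{12}]$ and $h:\mathbb R^N\to[0,A]$ such that:

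- (h1) $\|\nabla h\|\le103$, and $\nabla h$ is $1$-Lipschitz.
- (h2) If $t\in[N]$ and $|x_s|\le7N$ for all $s\ge t$, then $h(x)=h(x_1,\dots,x_t,0,\dots,0)$.
- (h3) If $|x_N|\le7N$, then $\|\nabla h(x)\|\ge1/3$.
- (h4) If $|x_t|\ge A$, then $\partial_th(x)=0$.

The proof (App. B) composes one bivariate function along a binary tree. Each composition doubles the length of the chain and preserves the interval $[1/3,103]$ of gradient norms.

**Step 2: Construct the performative instance.** Fix integers $m,D\ge1$, a radius $R>0$ and $\lambda\in(0,1]$. Index the coordinates of $\theta$ by $(j,t,i)\in[m]\times[N]\times[D]$. Let $r_j=A^{j-1}$. For a secret $\iota\in[D]^N$, define the $j$-th *level*

$$h_j^\iota(y)=r_j\,h\big(y_{j,1,\iota_1}/r_j,\ \dots,\ y_{j,N,\iota_N}/r_j\big)\in[0,r_{j+1}].$$

For $x\in B(0,R)$, define the datum $\zeta(x,\iota)=(x,v,p)$. Here $v_j=h_j^\iota(x)$, and for $0\le s\le N$,

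$$p_{j,s,t,i}=\alpha_{j,s}\,\mathbf 1\{t\le s+1,\ i=\iota_t\},\qquad \alpha_{j,0}=r_j,\qquad \alpha_{j,s}=\frac{(|x_{j,s,\iota_s}|-r_j)_+}{\sqrt N}\quad(s\ge1).$$

Thus $p$ announces $\iota_1,\dots,\iota_{s+1}$ once the deployed model has moved along the $s$-th secret coordinate.

Let $\mathcal Z$ be the set of these data over all $x$ and all $\iota$. Every individual responds with $\zeta(\Pi\theta,\iota)$, where $\Pi$ is the projection onto $B(0,R)$.

To define the loss, we use the bump function

$$\psi(w)=\cos^2\varphi(w),\qquad \varphi(w)=\min\{(|w|-1)_+,\ \pi/2\}.\tag{5}$$

It equals $1$ on $[-1,1]$, vanishes for $|w|\ge3$, and has a Lipschitz derivative. Put $\chi_j(y)=\psi(\|y\|/r_j)$. For $z=\zeta(x,\iota)$, set

$$\ell(z;y)=\frac\lambda2\|y\|^2+\sum_{j=1}^m\ell_j(z;y),\qquad \ell_j(z;y)=\chi_{j+1}(y-x)\,v_j+\chi_j(y-x)\big(h^\iota_j(y)-v_j\big).\tag{6}$$

A learner who deploys $x$ sees level $j$ exactly up to distance $r_j$. At intermediate distances the level looks constant, and beyond $3r_{j+1}$ it is absent.

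**Lemma 5.2.** The loss (6) depends on $(x,\iota)$ only through $z$. There is an absolute constant $C_1\ge1$ such that $\|\nabla\ell_j\|\le C_1$ and, for every $\iota$, Assumption 3.1 holds with $L=L_0=L_1=\epsilon=C_1$ and $\Delta=2A^m$.

The main point is that $C_1$ does not depend on $m$. When two data are compared at a given $y$, the coarse levels agree exactly and the fine levels are negligible. At most two levels remain. The proof is in App. C.

**Step 3: Establish the lower bound.** Call $x$ *$t$-blind* for $\iota$ if $|x_{j,s,\iota_s}|\le1/2$ for all $j$ and all $s\ge t$. The next lemma, proved in App. D, applies to any responses of the form $\zeta(\Pi\theta,\iota)$.

**Lemma 5.3.** Suppose there are maps $\zeta_t$ with $\zeta(x,\iota)=\zeta_t(x,\iota_1,\dots,\iota_t)$ whenever $x$ is $t$-blind. If $N\ge T+1$ and $D\ge8NR^2$, then for every $T$-deployment algorithm there is a secret $\iota$ such that $\Pi\hat\theta$ is $N$-blind with probability at least $1/2$.

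**Theorem 5.4** (Lower bound). There are absolute constants $c_0,C$ with the following property. Let $m,T,n\ge1$, and let the constants in Assumption 3.1 satisfy $\kappa\ge(CT)^{12m}$. Then there is a loss such that every $T$-deployment algorithm has, for some responses satisfying Assumption 3.1,

$$\Pr\big[\|F(\hat\theta)\|^2\ge c_0\,m\rho^2\big]\ge\tfrac12 .$$

The parameter and data dimensions are polynomial in $\kappa$. Each instance has zero gradient variance and an exact SPS solution.

*Proof.* Choose a power of two $N$ with $T+1\le N\le4T$, and set

$$\lambda=\frac1{6A^m\sqrt N},\qquad R=\frac{(C_1+1)m}{\lambda},\qquad D=\lceil8NR^2\rceil.$$

If $x$ is $t$-blind, then $\alpha_{j,s}=0$ for $s\ge t$, so $p$ involves only $\iota_1,\dots,\iota_t$. By (h2), the same is true of $v$. Lemma 5.3 therefore applies. Suppose that $\Pi\hat\theta$ is $N$-blind.

If $\|\hat\theta\|>R$, then $\|F(\hat\theta)\|\ge\lambda R-C_1m=m$.

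If $\|\hat\theta\|\le R$, all cutoffs in (6) equal $1$ near $y=x=\hat\theta$. Hence

$$F(\hat\theta)=\lambda\hat\theta+G,\qquad G=\sum_j\nabla h_j^\iota(\hat\theta).$$

The summands have disjoint supports, so (h3) gives $\|G\|\ge\sqrt m/3$. The support of $G$ has at most $mN$ coordinates. By (h4), the entries of $\hat\theta$ there are at most $A^m$ in absolute value. Restricting $F$ to this support gives

$$\|F(\hat\theta)\|\ge\sqrt m/3-\lambda A^m\sqrt{mN}=\sqrt m/6 .$$

Now divide the data by $C_1$ and the loss by $C_1^2$. The instance then has $L,L_0,L_1,\epsilon\le1$, and $\mathcal V(0)\le2A^m\le(CT)^{12m}\le\kappa$. It is therefore admissible in normal form, and undoing (2) proves the bound with $c_0=1/(36C_1^4)$. The dimensions are polynomial in $m,N,A^m$, each of which is at most $\kappa$.

Finally, before rescaling, we have $\mathcal V(\theta)\ge\lambda R^2/2>2A^m\ge\mathcal V(0)$ for $\|\theta\|\ge R$. Inside the ball, $\mathcal V=\frac\lambda2\|\cdot\|^2+\sum_jh_j^\iota$ and $F=\nabla\mathcal V$. So $\mathcal V$ has a global minimizer, and it is an exact SPS solution. ∎

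**Corollary 5.5** (Rate versus neighborhood).

1. For $T\ge2$, $\ \mathcal E(T)\ge c_0\rho^2(1+\log\kappa/\log T)$. For $T\ge C(1+\log\kappa)^5$, this is tight up to an absolute constant.
2. For every integer $q\ge1$ there is $C_q$ such that $\mathcal E(T)\le C_qL\Delta\,T^{-q}+49q\rho^2$ for all $T\ge C_q$.
3. Fix $L,L_0,L_1,\Delta$ and $q>0$. Suppose $\mathcal E(T)\le HT^{-q}+M\rho^2$ for all $T\ge T_0$ and $\epsilon\le\epsilon_0$, where $H,M,T_0,\epsilon_0$ do not depend on $T$ or $\epsilon$. Then $M\ge c_0q$.

The proof is in App. E. By part 3, no algorithm converges to an $O(\epsilon^2)$ neighborhood faster than every power of $T$, uniformly in $\epsilon$. In terms of cost, Theorems 4.2 and 5.4 say that for fixed $M\ge49$ and $\epsilon\to0$, reaching error $M\rho^2$ takes $(1/\epsilon)^{\Theta(1/M)}$ deployments. The constant hidden in "$O(\epsilon^2)$" thus sets the exponent of the cost.

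**Extension to few deployments.** When $T$ is small, a different obstruction dominates.

**Theorem 5.6.** For $T\ge1$, let

$$\omega=\min\big\{(\Delta L_0\epsilon/\rho^2)^{1/(T+1)},\ (\Delta L/\rho^2)^{1/(T+2)}\big\}.$$

Then

$$\frac{\rho^2\omega^2}{1152\,(T+1)}\ \le\ \mathcal E(T)\ \le\ 4(T+1)^2\rho^2\omega^2 .$$

The proof is in App. F. With $T$ and the other constants fixed, this gives $\mathcal E(T)=\Theta(\epsilon^{2T/(T+1)})$ as $\epsilon\to0$. It also shows that $O(\log(1/\epsilon))$ deployments reach error $O(\epsilon^2\log^2(1/\epsilon))$. By Theorem 5.4, removing the logarithmic factor from this error raises the cost from logarithmic to polynomial.

## 6 Conclusion and future work

Under the assumptions of SPRINT-SVRG, the $1/T$ rate can be raised to any power of $T$ at the price of a proportionally larger error neighborhood. Variance reduction, more data and more computation cannot avoid this price.

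Three questions remain. Our absolute constants are far apart, so the sharp constant in (1) is unknown. For growing $T$ below $\log^5\kappa$, our bounds match only up to a polylogarithmic factor in $\kappa$. Finally, the hard instances are high-dimensional, and the trade-off may be milder in fixed dimension.

## A Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Since $j\le m-1$, we have $b\le2\sqrt m+4m/k\le k$. Also $r\le R/k^4\le s$. The penalty satisfies $Q\ge0$, $Q(c)=0$ and $Q(y)\ge b\|y-c\|-bs$. Its gradient is parallel to $y-c$, has norm at most $b$, and is $(b/s)$-Lipschitz.

Write $y\in B(x,r)$ as $y=x+te+w$ with $w\perp e$. Some $x_i$ lies within $\|w\|+r/(2k)$ of $y$. By (3),

$$\mathcal V(y)\le U(y)\le\mathcal V(y)+2\|w\|+r/k.\tag{7}$$

*Number of deployments.* By (7), each move lowers $W=\mathcal V+Q$ by at least $r/k$. If $x\in B(c,R)$ and $W(x)\le W(c)$, flatness gives $b\|x-c\|\le a_jR+bs$. Hence

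$$\|x-c\|\le R-\frac R{kb}+s\le R-s,$$

and so $B(x,r)\subseteq B(c,R)$. By induction, all iterates stay in $B(c,R)$, where $W\ge W(c)-a_jR$. There are thus at most $a_jkK\le(k^2-1)K$ moves, and at most $k^2K$ executions of (b). Each uses $2k+1\le3k$ deployments.

*Flatness at the end.* For $y\in B(x,r)$,

$$Q(y)-Q(x)\le b|t|+\frac{br^2}{2s}\le b|t|+\frac{k^3r}{K}\le b|t|+\frac rk .$$

When the test in (d) fails, $U(y)+Q(y)>W(x)-r/k$ on all of $B(x,r)$. Combining this with (7) and the Cauchy–Schwarz inequality,

$$\mathcal V(x)-\mathcal V(y)\le b|t|+2\|w\|+3r/k\le\big(\sqrt{b^2+4}+3/k\big)r.$$

The map $b\mapsto\sqrt{b^2+4}$ is $1$-Lipschitz and $b=2\sqrt{j+1}+(4j+1)/k$. So the coefficient of $r$ is at most $2\sqrt{j+2}+(4j+4)/k=a_{j+1}$. ∎

*Proof of Theorem 4.2.* The origin is $(a_0,K^m)$-flat because $\mathcal V\ge0$ and $\mathcal V(0)\le\kappa\le K^m$. By Lemma 4.1, the final $x$ is $(a_m,1)$-flat, and $a_m\le4\sqrt m$. By (3), the function $f=\mathcal J(\cdot\,;x)$ satisfies $f\ge f(x)-a_m-1$ on $B(x,1)$.

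If $L=1$, a unit step against $\nabla f(x)$ lowers $f$ by at least $\|F(x)\|-1/2$. Hence $\|F(x)\|\le a_m+3/2$.

Otherwise $L_0=1$. The objective in step 3 exceeds $f(x)$ on the boundary of the ball, so its minimizer $\hat\theta$ is interior. Therefore $\|\nabla f(\hat\theta)\|\le a_m+2$, and (3) gives $\|F(\hat\theta)\|\le a_m+3$.

In both cases $\|F\|^2\le49m$ at the output. The number of deployments is at most $1+3mk^3K$, and $k\le5\sqrt m$. ∎

## B Proof of Lemma 5.1

**The bivariate function.** With $\psi$ and $\varphi$ from (5), note that $|\psi'|=\sin2\varphi\le1$. Define

$$b(u)=\psi(u/12),\qquad S(u)=\int_0^ub,\qquad I(v)=\int_0^v\big(1-\psi+26|\psi'|\big),$$

$$\Phi(u,v)=\psi(v)\big[S(u)+v\,(1-b(u)^2)\big]+I(v).$$

We have $|S|\le12(1+\pi/4)\le22$ and $|I(v)-v|\le26$. For $|v|\le3$, the bracket is at most $25$ in absolute value, and $|2vb'(u)|\le1/2$. Writing $\psi=\psi(v)$ and $b=b(u)$, we get

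$$\Phi_u=\psi b\,(1-2vb')\in\big[\tfrac12\psi b,\ \tfrac32\psi b\big],\qquad \Phi_v=1-\psi b^2+\xi|\psi'|\quad\text{for some }\xi\in[1,51].\tag{8}$$

The gradient of $\Phi$ is Lipschitz, and both partial derivatives lie in $[0,52]$. Moreover:

- (P1) $\Phi(u,v)=u$ on $[-1,1]^2$.
- (P2) $|\Phi(u,v)-v|\le51$ everywhere, $\nabla\Phi=(0,1)$ for $|v|\ge3$, and $\Phi_u=0$ for $|u|\ge36$.
- (P3) Let $\mu,\mu'\in[1/3,103]$, with $\mu=1$ if $|u|>1$ and $\mu'=1$ if $|v|>1$. Then $\Phi_u^2\mu^2+\Phi_v^2\mu'^2\in[1/9,103^2]$.

(P1) and (P2) follow directly from the formulas above. We check (P3) in four cases.

1. If $|u|,|v|\le1$, then $\nabla\Phi=(1,0)$ and the sum is $\mu^2$.

2. If $|u|\le1<|v|$, then $\Phi_u=\cos^2\varphi$ with $\varphi=\varphi(v)$, and
$$\Phi_v=\sin\varphi\,(\sin\varphi+2\xi\cos\varphi)\in[\sin\varphi,\ 103\sin\varphi].$$
Since $1-\Phi_u^2=\sin^2\varphi\,(1+\cos^2\varphi)$, we can write $\Phi_v^2=(1-\Phi_u^2)\nu$ with $\nu\in[1/2,103^2]$. The sum is a convex combination of $\mu^2$ and $\nu$.

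3. If $|v|\le1<|u|$, then $\Phi_v=1-b^2$, so $1-\Phi_v^2=b^2(2-b^2)$. By (8), $\Phi_u^2=(1-\Phi_v^2)\nu$ with $\nu\in[1/8,9/4]$. The sum is a convex combination of $\nu$ and $\mu'^2$.

4. If $|u|,|v|>1$, the sum is $\|\nabla\Phi\|^2\le2\cdot52^2$. By (8), $2\Phi_u+\Phi_v\ge1$, so the sum is at least $1/5$.

**The recursion.** Let $B_k=64^k$ and $g_0(x)=x$ on $\mathbb R$. For $x,x'\in\mathbb R^{2^k}$, define

$$g_{k+1}(x,x')=B_k\,\Phi(u,v),\qquad u=g_k(x)/B_k,\quad v=g_k(x')/B_k.$$

We prove four properties by induction on $k$.

(a) *$|g_k(x)-x_{2^k}|\le B_k-1$.* This follows from (P2), since $51B_k+B_k-1\le B_{k+1}-1$. In particular, $|g_k|\le B_k$ when the last coordinate lies in $[-1,1]$.

(b) *$\|\nabla g_k\|\in[1/3,103]$ everywhere, and $\|\nabla g_k\|=1$ where $|g_k|>B_k$.* The two arguments use disjoint variables, so

$$\|\nabla g_{k+1}\|^2=\Phi_u^2\|\nabla g_k(x)\|^2+\Phi_v^2\|\nabla g_k(x')\|^2 .$$

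The first claim is now (P3). If $|g_{k+1}|>B_{k+1}$, then (P2) gives $|v|>13$. Hence $\nabla\Phi=(0,1)$ and $\|\nabla g_k(x')\|=1$.

(c) *On the set where coordinates $t,t+1,\dots$ all lie in $[-1,1]$, $g_k$ depends only on the first $t$ coordinates.* If $t$ lies in the second half, apply the induction hypothesis to $x'$. If $t$ lies in the first half, then (a) gives $|u|,|v|\le1$. By (P1), $g_{k+1}(x,x')=g_k(x)$, and we apply the hypothesis to $x$.

(d) *$\nabla g_k$ is $CB_k$-Lipschitz.* By the chain rule and (b), the Lipschitz constants satisfy $\Lambda_0=0$ and $\Lambda_{k+1}\le52\Lambda_k+C$.

**Truncation and scaling.** For $N=2^k$ we have $B_k=N^6$. Let $\sigma=C_2N^6$, where $C_2\ge7$ is an absolute constant, and set

$$h(x)=\sigma B_k\big[22+S\big(g_k(x/\sigma)/B_k\big)\big],\qquad A=44\sigma B_k .$$

Then $0\le h\le A$ and $\nabla h(x)=b\big(g_k(x/\sigma)/B_k\big)\nabla g_k(x/\sigma)$. For large enough $C_2$, (b) and (d) give (h1). Since $\sigma\ge7N$, (c) gives (h2), while (a) and (b) give (h3).

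For (h4), take the largest block of the recursion whose last coordinate is $t$, and let its size be $2^j$. It is either a left half or the whole vector. If $|x_t|\ge A$, then (a) gives $|g_j|\ge36B_j$ on this block of $x/\sigma$. The chain rule for $\partial_th$ then contains a zero factor: $\Phi_u$ in the first case, and $S'$ in the second. ∎

## C Proof of Lemma 5.2

Let $z=\zeta(x,\iota)=(x,v,p)$ and $z'=\zeta(x',\iota')=(x',v',p')$, and put $\tau=\|z-z'\|$. Then $\|x-x'\|\le\tau$ and $|v_j-v_j'|\le\tau$.

**Claim.** *If $\tau<r_j$, then $h_j^\iota=h_j^{\iota'}$ on $B(x,4r_j)$.*

Suppose $\iota\ne\iota'$, and let $t+1$ be the first index at which they differ. For each $s\ge t$, the entry $(j,s,t+1,\iota_{t+1})$ equals $\alpha_{j,s}$ in $p$ and $0$ in $p'$. So $\alpha_{j,s}<r_j$ for all $s\ge t$. Since $\alpha_{j,0}=r_j$, this forces $t\ge1$. It also gives $|x_{j,s,\iota_s}|\le(1+\sqrt N)r_j$ for $s\ge t$. By symmetry, the same bound holds for $x'_{j,s,\iota'_s}$.

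For $y\in B(x,4r_j)$ and $s\ge t$, both $|y_{j,s,\iota_s}|$ and $|y_{j,s,\iota'_s}|$ are therefore at most $(6+\sqrt N)r_j\le7Nr_j$. By (h2), both levels depend only on the first $t$ secret coordinates, which are the same. This proves the claim.

Taking $\tau=0$ shows that (6) is well defined, because $\chi_j(\cdot-x)$ vanishes outside $B(x,3r_j)$. From now on, let $\tau>0$.

**Range and smoothness in $y$.** Since $0\le\chi_j\le\chi_{j+1}\le1$,

$$\ell_j=(\chi_{j+1}-\chi_j)v_j+\chi_jh_j^\iota\in[0,r_{j+1}].$$

Thus $\ell\ge0$ and $\mathcal V(0)\le2A^m$. We also have the following bounds:

- $\|\nabla\chi_j\|\le1/r_j$, and $\nabla\chi_j$ is $(C/r_j^2)$-Lipschitz.
- $\|\nabla h_j^\iota\|\le103$, and $\nabla h_j^\iota$ is $(1/r_j)$-Lipschitz.
- $|h_j^\iota-v_j|\le412r_j$ on $B(x,4r_j)$.

By the product rule, $\|\nabla\ell_j\|\le C$ and $\nabla\ell_j$ is $(C/r_j)$-Lipschitz in $y$. As $\sum_j1/r_j\le2$, we obtain $L\le C$.

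**Sensitivity.** For fixed $\iota$, the entries of $v$ and $p$ with first index $j$ depend only on the coordinates of $x$ with first index $j$. As functions of those coordinates, they are $103$-Lipschitz and $1$-Lipschitz respectively. Summing squares over $j$ shows that $\zeta(\cdot,\iota)$ is $104$-Lipschitz. The projection $\Pi$ is non-expansive, so $\epsilon\le104$.

**Dependence of one level on the data.** We show that, for all $y$,

$$|\ell_j(z;y)-\ell_j(z';y)|\le C\tau,\qquad \|\nabla\ell_j(z;y)-\nabla\ell_j(z';y)\|\le C\tau/r_j.\tag{9}$$

The first term of $\ell_j$ in (6) satisfies both bounds, because $0\le v_j,v_j'\le r_{j+1}$. The second term is bounded by $Cr_j$ and its gradient by $C$, which suffices when $\tau\ge r_j$.

When $\tau<r_j$, both second terms are supported in $B(x,4r_j)$. By the claim, their difference is

$$\big(\chi_j(y-x)-\chi_j(y-x')\big)\big(h_j^\iota(y)-v_j\big)+\chi_j(y-x')\,(v_j'-v_j).$$

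The bounds listed above give (9). Summing its second inequality over $j$ yields $L_0\le C$.

**Dependence of the total loss on the data.** Summing the first inequality of (9) would lose a factor $m$. Instead, let $w=\max\{\|y-x\|,\tau\}$ and split the levels into three groups.

- *Coarse levels, with $r_j>2w$.* Here $\tau<r_j$, and $y$ is within $r_j$ of both $x$ and $x'$. All cutoffs equal $1$, so the claim gives $\ell_j(z;y)=h_j^\iota(y)=h_j^{\iota'}(y)=\ell_j(z';y)$.

- *Fine levels, with $r_{j+1}<w/6$.* If $\|y-x\|\ge2\tau$, then $y$ is at distance at least $w/2>3r_{j+1}$ from both $x$ and $x'$, and both terms vanish. Otherwise $w\le2\tau$, and these levels together contribute at most $\sum r_{j+1}\le w/3\le\tau$.

- *Remaining levels, with $w/(6A)\le r_j\le2w$.* Since $A>12$, there are at most two. Each contributes at most $C\tau$ by (9).

Hence $L_1\le C$. ∎

## D Proof of Lemma 5.3

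Fix the algorithm's random seed and draw $\iota$ uniformly. We may assume that it makes exactly $T$ deployments. Consider a simulated run in which the $t$-th deployment $\theta_t$ is answered by $\zeta_t(\Pi\theta_t,\iota_1,\dots,\iota_t)$, and call the output $\theta_{T+1}$. In this run, $\theta_t$ is independent of $\iota_t,\dots,\iota_N$.

At most $4R^2$ coordinates of $\Pi\theta_t$ exceed $1/2$ in absolute value. Each such coordinate $(j,s,i)$ with $s\ge t$ has $i=\iota_s$ with probability $1/D$. So, with probability at least $1-4(T+1)R^2/D\ge1/2$, the point $\Pi\theta_t$ is $t$-blind for every $t\le T+1$.

On this event, induction on $t$ shows that the simulated and real runs coincide. Then $\Pi\hat\theta$ is $(T+1)$-blind, and hence $N$-blind. Averaging over the seed gives a fixed $\iota$ for which this has probability at least $1/2$. ∎

## E Proof of Corollary 5.5

*Part 1.* Let $m=\lfloor\log\kappa/(12\log(CT))\rfloor$, with $C\ge1$ from Theorem 5.4. That theorem and (4) give $\mathcal E(T)\ge\rho^2\max\{1,c_0m/2\}$. This implies the lower bound, since $\log(CT)=O(\log T)$ for $T\ge2$.

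For the upper bound, take $m=1+\lfloor4\log\kappa/\log T\rfloor$. If $T\ge C(1+\log\kappa)^5$ with $C$ large, then $\kappa^{1/m}\le T^{1/4}$ and $m\le1+\log\kappa\le T^{1/5}$. The number of deployments in Theorem 4.2 is then $O(T^{9/10})$, which is at most $T$.

*Part 2.* Let $K_T=(T-1)/(375q^{5/2})$, which is at least $625q^2$ for large $T$. If $\kappa\le K_T^q$, apply Theorem 4.2 with $m=q$. Otherwise increase $L_1$, which preserves Assumption 3.1, until $\kappa=K_T^q$. The new value of $\rho^2$ is at most $L\Delta/K_T^q$, and Theorem 4.2 gives error at most $49qL\Delta/K_T^q$.

*Part 3.* Take $\epsilon=T^{-q/4}$ and let $T\to\infty$. Then $HT^{-q}/\rho^2\to0$ and $\log\kappa/\log T\to q/4$. Part 1 gives $M\ge c_0(1+q/4)$. ∎

## F Proof of Theorem 5.6

Note that $\omega\ge1$. Use (2) to arrange $\epsilon=L_1=1$ and $\Delta=\omega^{T+2}$. Then $L\ge1$ and $L_0\ge1/\omega$, with equality in at least one of the two.

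**Upper bound.** Let $x_0=0$. For $t=1,\dots,T$, deploy $x_{t-1}$ and choose

$$x_t\in\arg\min_y\ \mathcal J(y;x_{t-1})+2t\omega\|y-x_{t-1}\|.$$

A minimizer exists because $\ell\ge0$. Put $d_t=\|x_t-x_{t-1}\|$, so that $d_1\le\Delta/(2\omega)$. Optimality and the triangle inequality give

$$\mathcal J(y;x_{t-1})\ge\mathcal J(x_t;x_{t-1})-2t\omega\|y-x_t\|\quad\text{for all }y.\tag{10}$$

By (3) and (10),

$$\mathcal J(x_{t+1};x_t)\ge\mathcal V(x_t)-2t\omega d_{t+1}-2d_t .$$

By the optimality of $x_{t+1}$, the left side is at most $\mathcal V(x_t)-2(t+1)\omega d_{t+1}$. Hence $d_{t+1}\le d_t/\omega$, and $d_T\le\omega^2/2$.

Let $f=\mathcal J(\cdot\,;x_T)-\mathcal J(\cdot\,;x_{T-1})$. If $L_0=1/\omega$, then $\|\nabla f\|\le\omega/2$ by (3). If $L=1$, then $f$ is $2$-smooth and $|f|\le d_T$, so $\|\nabla f\|^2\le4(f-\inf f)\le4\omega^2$.

Finally, (10) gives $\|\nabla\mathcal J(x_T;x_{T-1})\|\le2T\omega$. Therefore $\|F(x_T)\|\le2(T+1)\omega$.

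**Lower bound.** Set

$$N=T+1,\qquad r_t=\omega^{T+2-t}\ \ (0\le t\le N),\qquad \lambda=\frac1{4r_1},\qquad R=\frac{2\omega\sqrt N}{\lambda},\qquad D=\lceil8NR^2\rceil.$$

Parameters and data are $N\times D$ arrays. Let $\mathcal Z$ consist of the arrays whose row $t$ has at most one nonzero entry, with value in $[0,r_{t-1}]$. Define

$$\ell(z;y)=\frac\lambda2\|y\|^2+\sum_{t,i}z_{t,i}\big(1+\sin(y_{t,i}/r_t)\big).$$

With $x=\Pi\theta$, the response is zero except for the entries

$$z_{1,\iota_1}=r_0,\qquad z_{t+1,\iota_{t+1}}=\min\big\{r_t,\ (2|x_{t,\iota_t}|-r_t)_+\big\}\quad(1\le t<N).$$

The response is $2$-Lipschitz, and $\mathcal V(0)=r_0=\Delta$. The loss is nonnegative, and it is $2$-smooth because $r_{t-1}/r_t^2\le1$. Its gradient is $(1/\omega)$-Lipschitz in $z$. The loss is $2\sqrt{2N}$-Lipschitz in $z$, because $z-z'$ has at most $2N$ nonzero entries. Dividing the data by $2$ and the loss by $6\sqrt N$ therefore gives an admissible instance.

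At a $t$-blind point, the rows after $t$ vanish, so Lemma 5.3 applies with $m=1$. Suppose $\Pi\hat\theta$ is $N$-blind. We bound $F$ before the rescaling.

If $\|\hat\theta\|>R$, then $\|F(\hat\theta)\|\ge\lambda R-\omega\sqrt N\ge\omega$.

Otherwise, let $t$ be the first index with $|\hat\theta_{t,\iota_t}|\le r_t$, which exists because $t=N$ qualifies. Then $z_{t,\iota_t}=r_{t-1}$, and the corresponding coordinate of $F(\hat\theta)$ is at least $\omega\cos1-\lambda r_t\ge\omega/4$.

After rescaling, $\|F(\hat\theta)\|^2\ge\omega^2/(576N)$ with probability at least $1/2$. Taking expectations and undoing (2) completes the proof. ∎
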